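\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\ax}[1]{\textsf{#1}}
\newcommand{\axiom}[1]{\medskip\noindent\textbf{\textsf{#1}}:}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \textit{#2}\par\smallskip\noindent}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Between Bentham and Rawls:\\ Consistency Foundations of Individual Rights}
\author{Claude}
\date{Autonomous unpublished manuscript}
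\maketitle

\begin{abstract}
Gonzalez and Pnevmatikos derive the Bentham solution from consistency under averages of utility profiles, and the Rawls solution from consistency under minima. We ask which solutions are consistent in both senses. We consider finitely many agents and alternatives, unrestricted real utilities, and continuous solutions that select every unanimously best alternative. In this class, the two axioms together are equivalent to consistency under subjective beliefs, and also to consistency under a single strict compromise between the average and the minimum. They characterize the solutions generated by individual rights. The minimal nonempty ones correspond exactly to trees of private spheres. Finally, suppose that all agents share a monotone, affinely equivariant decision criterion on finitely many states. Then a consistent solution in this class can trade one agent off against another if and only if the criterion is an expectation, or the minimum or maximum over an event.
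\end{abstract}

\textbf{Keywords}: consistency, rights, ambiguity, utilitarianism, egalitarianism

\medskip
\textbf{JEL Classification}: D71, D81

\section{Introduction}\label{intro}

Utilitarians and egalitarians agree that society should weigh the utilities of its members against each other, and disagree on how to do it. A third tradition rejects the weighing. For \citet{nozick}, individuals hold rights that can be exercised together, and social choice takes place within the limits that these rights set.

\citet{gp} give the first two views a common foundation. Their principle of consistency says that an alternative selected in every state of the world remains selected before the state is known. When agents average over states with a common probability (\ax{Objective Expected Consistency}), the principle leads to the Bentham solution. When they look at the worst state (\ax{Minimum Consistency}), it leads to the Rawls solution. When they average with personal probabilities (\ax{Subjective Expected Consistency}), it leads to an impossibility. \citet{gh} allow general ways of aggregating over states. Under further social choice axioms, they show that the same functional form must aggregate over persons, and they obtain quasi-arithmetic, minimum and maximum rules.

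These results belong to a line of work that starts with \citet{harsanyi}. Paretian aggregation is known to conflict with heterogeneous beliefs \citep{hz,mongin} and with non-neutral attitudes to ambiguity \citep{gtv}. A continuous social ordering that is strictly monotone in both persons and states forces expected utility; see \citet{mp}, \citet{zuber} and \citet{lrw}. \citet{dght} allow incomplete preferences and keep the Pareto principle.

This article asks which solutions satisfy the Bentham axiom and the Rawls axiom together, or an axiom that lies between them. A society needs such a solution if it faces risk on some occasions and ignorance on others, or if its information is only partial. We assume no social ordering, no independence of irrelevant alternatives, no anonymity and no Pareto optimality. Besides \ax{Continuity}, we only require that an alternative which is best for everyone be among those selected (\ax{Inclusive Unanimity}). Under these two axioms, with finitely many alternatives and states and with utilities ranging over $\R$, we obtain three results.

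\begin{enumerate}
\item \ax{Objective Expected Consistency} and \ax{Minimum Consistency} together are equivalent to \ax{Subjective Expected Consistency}. They hold exactly for the \emph{rights solutions}. In such a solution each agent may replace certain alternatives by certain lotteries, possibly at a cost, and an alternative is selected when nobody gains by doing so. Theorem~\ref{rights} gives a full description for arbitrary individual criteria that are monotone and affinely equivariant, provided that some event has a weight in $(0,1)$ for everyone and that no two agents use the same expectation.

\item Every rights solution that is never empty contains a \emph{Nozick solution}, in which agents rule over spheres of alternatives that fit together as a tree. The Nozick solutions are exactly the minimal ones (Theorem~\ref{trees}).

\item If all agents use the same monotone and affinely equivariant criterion, then interpersonal trade-offs are compatible with consistency only for an expectation, a minimum or a maximum. Under every other such criterion, each agent accepts or rejects an alternative on the basis of her own utilities alone (Theorem~\ref{three}).
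\end{enumerate}

\subsection*{Illustrative example}

Amartya and Robert share a room. In the evening, either Amartya plays the piano ($s_1$), or the room stays quiet ($s_2$), or Robert puts on a film ($s_3$). Their utilities depend on which of two films is broadcast. With agents in rows and alternatives in columns, the two profiles are
\[
\bu=\begin{bmatrix} t&0&8\\ t&0&0\end{bmatrix},\qquad
\bv=\begin{bmatrix} t&0&0\\ t&0&8\end{bmatrix}.
\]

\noindent\textbf{First context.} Amartya gives $\bu$ probability $1/4$, and Robert gives it probability $3/4$. Both rows of the ex ante profile are then $(t,0,2)$. For $t=3$, the Bentham solution selects $s_3$ in both states, but not ex ante. For $t=1$, the Rawls solution selects $s_1$ in both states, but not ex ante.

\medskip
\noindent\textbf{Second context.} They agree that the probability of $\bu$ lies in $[1/4,3/4]$, and each uses his lowest expected utility. This criterion is halfway between the average and the minimum. The ex ante profile is the same as before, so both solutions fail again.

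\medskip
In both contexts they can proceed as follows. Amartya rules over $\{s_1,s_2\}$, Robert rules over $\{s_2,s_3\}$, and an alternative is discarded when one of them strictly prefers the other member of his pair. Each discards at most one alternative, so one survives. An alternative that survives in both states also survives ex ante. This is a Nozick solution.

\bigskip
The formal theory of rights goes back to \citet{sen} and \citet{gibbard}. Our rights solutions are the equilibria of individual rights structures in the sense of \citet{ky}, extended to lotteries and costs. The acyclicity in our trees is the coherence condition of \citet{suzumura}; see also \citet{farrell}. That literature takes rights as a primitive or as an instrument of design, whereas we derive them from axioms on uncertainty. Similarly, \citet{bb19,bb24} and \citet{brandl} use consistency to characterize solution concepts for games, in which the deviations open to each player are given. Here the set of alternatives has no structure, and the axioms produce the deviations. To our knowledge, the results above are new. Compared with the impossibility theorems, they dispense with the Pareto principle and describe all the solutions that remain.

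\medskip
\noindent\textbf{Structure of the article:} Section~\ref{prelim} sets out the model and the axioms. Section~\ref{main} contains the results and their proofs. Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Definitions and notations}

The set of agents is $N=\{1,\dots,n\}$ with $n\ge2$, and $S$ is a finite set of at least two alternatives. A utility profile is an element $\bu=(u_i)_{i\in N}$ of $\UU=(\R^S)^N$; we call $u_i$ its $i$th row. A \emph{solution} is a correspondence $\varphi:\UU\rightrightarrows S$. It \emph{contains} $\psi$ if $\psi(\bu)\subseteq\varphi(\bu)$ for all $\bu$. It \emph{depends on} $i$ if changing $u_i$ alone can change $\varphi(\bu)$. We write
\[
\UU_a=\{\bu: a\in\varphi(\bu)\},\qquad K_a=\{w\in\R^S: w(a)\ge w(s)\text{ for all }s\in S\}.
\]
The Bentham, Rawls and unanimous solutions are
\[
B(\bu)=\argmax_{s}\sum_i u_i(s),\qquad R(\bu)=\argmax_s\min_i u_i(s),\qquad M(\bu)=\{a:\bu\in K_a^N\}.
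\]
For $p\in\R^N$, the profile $p\cdot\bu$ has rows $p_iu_i$. Products and powers of vectors, inequalities, minima $\wedge$ and maxima $\vee$ are taken entrywise. The indicator of a set $A$ is $1_A$, and $1_a=1_{\{a\}}$.

\paragraph{Criteria.} Let $\Omega$ be a finite set of states. A \emph{criterion} is a nondecreasing function $F:\R^\Omega\to\R$ that is affinely equivariant:
\[
F(\lambda x+t1_\Omega)=\lambda F(x)+t\qquad(\lambda\ge0,\ t\in\R).
\]
These are the functionals of the invariant biseparable preferences of \citet{gmm}. They include the Choquet and Hurwicz criteria, and the concave ones are the maxmin expected utility criteria of \citet{gs}. A linear criterion is an \emph{expectation}. Every criterion is $1$-Lipschitz for the supremum norm. It is therefore differentiable almost everywhere, and its gradients are probability vectors.

Given criteria $\bF=(F_i)_{i\in N}$ and a profile $\bu^\omega$ for each state $\omega$, the \emph{ex ante profile} gives agent $i$ the utility $F_i\big((u_i^\omega(s))_{\omega\in\Omega}\big)$ at $s$.

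\paragraph{Rights.} A \emph{right at} $a\in S$ is a pair $(q,c)$, where $q$ is a lottery on $S\setminus\{a\}$ and $c\ge0$ is a cost. It is \emph{pure} if $q$ is degenerate. A \emph{system of rights} gives each agent $i$ a set $\mathcal R_i(a)$ of rights at each $a$; this set may be empty or infinite. With $\langle q,w\rangle=\sum_sq(s)w(s)$, the associated \emph{rights solution} is
\[
\varphi(\bu)=\{a\in S: u_i(a)\ge\langle q,u_i\rangle-c\ \text{ for all } i\in N \text{ and } (q,c)\in\mathcal R_i(a)\}.
\]

A solution is \emph{rectangular} if each $\UU_a$ is a product $\prod_{i}C_i(a)$ of \emph{acceptance sets} $C_i(a)\subseteq\R^S$. This is what we mean by the absence of interpersonal trade-offs: if $u_i\notin C_i(a)$, then no gain to the other agents can get $a$ selected. Rights solutions are rectangular.

\subsection{Common axiomatic properties}

The first two axioms are taken from \citet{gp}.

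\axiom{Nonemptiness} $\varphi(\bu)\ne\emptyset$ for every $\bu$.

\axiom{Continuity} Every set $\UU_a$ is closed.

\axiom{Inclusive Unanimity} $M(\bu)\subseteq\varphi(\bu)$ for every $\bu$. Equivalently, $K_a^N\subseteq\UU_a$ for every $a$.

\medskip
Their axiom of \ax{Unanimity} requires instead that $\varphi(\bu)\subseteq M(\bu)$ whenever $M(\bu)\neq\emptyset$. Under \ax{Nonemptiness} and \ax{Continuity}, it implies ours. Indeed, if $a\in M(\bu)$ and we add $\varepsilon>0$ to every $u_i(a)$, then $a$ must be selected, and we can let $\varepsilon\to0$. Both $B$ and $R$ satisfy \ax{Inclusive Unanimity}.

\axiom{$\bF$-Consistency} If $a\in\varphi(\bu^\omega)$ for every $\omega\in\Omega$, then $a$ is selected at the ex ante profile.

\medskip
This is the idea of Aggregation Consistency in \citet{gh}. When all agents use the criterion $F$, we speak of $F$-\ax{Consistency}. The three axioms of \citet{gp} concern two states. For all $a$ and all $\bu,\bv\in\UU_a$, they require the following.

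\axiom{Subjective Expected Consistency (SEC)} $p\cdot\bu+(1-p)\cdot\bv\in\UU_a$ for all $p\in(0,1)^N$.

\axiom{Objective Expected Consistency (OEC)} $p\bu+(1-p)\bv\in\UU_a$ for all $p\in(0,1)$.

\axiom{Minimum Consistency (MC)} $\bu\wedge\bv\in\UU_a$.

\medskip
Three further properties are used occasionally. Under \ax{Anonymity}, permuting the agents leaves the selected set unchanged. Under \ax{Neutrality}, permuting the alternatives permutes the selected set accordingly. Under \ax{Faithfulness} \citep[cf.][]{young}, $\varphi(w,\dots,w)\subseteq\argmax w$ for all $w\in\R^S$.

\section{Main results}\label{main}

We first explain why \ax{Unanimity} has to be weakened. We then characterize the rights solutions and the Nozick solutions, and determine the common criteria that leave room for anything else than a rectangular solution.

\subsection{An impossibility result}

\begin{Proposition}\label{imp}
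\ax{Nonemptiness}, \ax{Unanimity} and \ax{MC} are incompatible.
\end{Proposition}

\begin{proof}
Take $a\ne b$, and let $u_1=1_a$ and $u_i=1_b$ for $i\ge2$. Choose $s\in\varphi(\bu)$ and an agent $j$ with $u_j(s)=0$. Let $v_j=1+1_s$, and $v_i=0$ for $i\ne j$. Then $M(\bv)=\{s\}$, so $s\in\varphi(\bv)$, and \ax{MC} gives $s\in\varphi(\bu\wedge\bv)$. Row $j$ of $\bu\wedge\bv$ is $u_j$ and the other rows are zero. Hence $M(\bu\wedge\bv)=\argmax u_j$ is nonempty and excludes $s$, which contradicts \ax{Unanimity}.
\end{proof}

In particular, $R$ violates \ax{Unanimity}. Theorem~2 of \citet{gp} should therefore be read with \ax{Faithfulness} in its place, a variant that they mention after their proof.

\subsection{Axiomatic characterization of rights solutions}

\begin{Lemma}\label{easy}
A rights solution satisfies \ax{Inclusive Unanimity} and \ax{Continuity}. It satisfies $\bF$-\ax{Consistency} if every agent whose criterion is not concave holds only pure rights.
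\end{Lemma}

\begin{proof}
The first claim holds because costs are nonnegative and the defining inequalities are weak. Let $a$ be selected in every state, let $(q,c)\in\mathcal R_i(a)$, and put $x^s=(u_i^\omega(s))_\omega$. Then
\[
F_i(x^a)\ge F_i\Big(\sum_sq(s)x^s\Big)-c\ge\sum_sq(s)F_i(x^s)-c,
\]
where the second inequality holds if $F_i$ is concave or $q$ is degenerate.
\end{proof}

For the converse we use two conditions on $\bF$.
\begin{itemize}
\item[(H1)] There is an event $E\subseteq\Omega$ such that $0<F_i(1_E)<1$ for all $i\in N$.
\item[(H2)] There are no two agents whose criteria are the same expectation.
\end{itemize}
Condition (H1) holds, for example, if $|\Omega|\ge2$ and all criteria are strictly increasing in each coordinate. Condition (H2) holds for Bayesian agents with distinct beliefs. It also holds when everyone uses the same nonlinear criterion.

\begin{Theorem}\label{rights}
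Let $\bF$ satisfy (H1) and (H2). A solution satisfies \ax{Inclusive Unanimity}, \ax{Continuity} and $\bF$-\ax{Consistency} if and only if it is the rights solution of a system in which every agent whose criterion is not concave holds only pure rights.
\end{Theorem}

\begin{proof}
Lemma~\ref{easy} gives one direction. For the other, fix $a\in S$. We construct the rights at $a$ in five steps.

Put $\alpha_i=F_i(1_E)$. Let $\bu\star\bv$ be the ex ante profile when $\bu$ occurs on $E$ and $\bv$ occurs elsewhere. The set $\UU_a$ is stable under $\star$, and affine equivariance gives
\begin{equation}\label{star}
\bu\star\bv=\alpha\cdot\bu+(1-\alpha)\cdot\bv\qquad\text{whenever }\bu\ge\bv.
\end{equation}

\step{1}{We have $\UU_a+K_a^N\subseteq\UU_a$. In particular, $\UU_a$ is preserved when an arbitrary constant is added to each row.}
Let $\bu\in\UU_a$ and $\bz\in K_a^N$. Suppose first that all entries of $\bz$ are positive. For every large integer $t$, the profile $\bw^0=\alpha^{-t}\cdot\bz$ satisfies $\bw^0\ge\bu$, and it lies in $K_a^N\subseteq\UU_a$. Define $\bw^{k+1}=\bw^k\star\bu\in\UU_a$. By \eqref{star} and induction, $\bw^k=\bu+\alpha^k\cdot(\bw^0-\bu)\ge\bu$. Thus
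\[
\bw^t=\bu+\bz-\alpha^t\cdot\bu\in\UU_a,
\]
and \ax{Continuity} gives $\bu+\bz\in\UU_a$ as $t\to\infty$.

If all entries of $\bz$ are negative, start from $\bw^0=(1-\alpha)^{-t}\cdot\bz\le\bu$ and put $\bw^{k+1}=\bu\star\bw^k$. Then $\bw^t=\bu+\bz-(1-\alpha)^t\cdot\bu$, with the same conclusion. Finally, every element of $K_a^N$ is the sum of a positive element of $K_a^N$ and a negative constant profile.

\medskip
Now define
\[
\Gamma=\{p\in[0,1]^N: p\cdot\bu+(1-p)\cdot\bv\in\UU_a\text{ for all }\bu,\bv\in\UU_a\}.
\]

\step{2}{We have $\alpha\in\Gamma$. For any agents $i\ne j$, there is $p\in\Gamma$ with $p_i\ne p_j$.}
Let $\bu,\bv\in\UU_a$. For a large constant $L$, we may apply \eqref{star} to $\bu+L$ and $\bv$, and then subtract $\alpha_kL$ from each row $k$. By Step~1, this shows that $\alpha\in\Gamma$.

For each agent $k$, choose a point $y_k\in\R^\Omega$ at which $F_k$ is differentiable, with gradient $\mu_k$. Fix $A\subseteq\Omega$, and let $\bu^\omega=\bu$ for $\omega\in A$ and $\bu^\omega=\bv$ otherwise. For $t>0$, add the constant $ty_k(\omega)$ to row $k$ of $\bu^\omega$, form the ex ante profile, and subtract $tF_k(y_k)$ from its row $k$. The result lies in $\UU_a$. With $x=(u_k^\omega(s))_\omega$, its entry $(k,s)$ is
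\[
t\big[F_k(y_k+x/t)-F_k(y_k)\big]\ \xrightarrow[t\to\infty]{}\ \mu_k(A)u_k(s)+(1-\mu_k(A))v_k(s).
\]
Hence $(\mu_k(A))_{k\in N}\in\Gamma$.

If every gradient of $F_i$ were equal to every gradient of $F_j$, these two Lipschitz functions would have the same constant gradient almost everywhere. They would then be the same expectation, contrary to (H2). So we can choose $y_i$, $y_j$ and $A$ with $\mu_i(A)\ne\mu_j(A)$.

\step{3}{The set $\UU_a$ is a product $\prod_iC_i$ of closed convex sets.}
We amplify a disagreement by repetition.\footnote{This is a finite case of the approximation argument of von Neumann and \citet{jewett}.} The set $\Gamma$ is closed and contains the constant vectors $0$ and $1$. If $p,p',p''\in\Gamma$, then $pp'+(1-p)p''\in\Gamma$, as one sees by mixing the $p'$-mixture and the $p''$-mixture of $\bu$ and $\bv$ with weights $p$. In particular, $\Gamma$ is stable under products and under $p\mapsto1-p$.

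Fix $p\in\Gamma$. For integers $t\ge0$ and $r$, let $\beta_i^{t,r}$ be the probability of at least $r$ successes in $t$ independent trials with success probability $p_i$. The vector $\beta^{0,r}$ is $0$ or $1$, and
\[
\beta^{t+1,r}=p\,\beta^{t,r-1}+(1-p)\,\beta^{t,r}.
\]
So all these vectors lie in $\Gamma$. If $\theta\in(0,1)$ is not a coordinate of $p$, then by the law of large numbers $\beta^{t,\lceil\theta t\rceil}$ tends to the indicator of $\{k:p_k>\theta\}$. This indicator therefore lies in $\Gamma$.

Fix $i$. By Step~2, taking a complement if necessary, we find for each $j\ne i$ a $0$--$1$ vector in $\Gamma$ that equals $1$ at $i$ and $0$ at $j$. The product of these vectors is $1_{\{i\}}$. Thus row $i$ of any element of $\UU_a$ can be replaced by row $i$ of any other, and $\UU_a$ is a product of nonempty closed sets $C_i$. Since $\alpha\in\Gamma$, each $C_i$ is stable under mixtures with the fixed weight $\alpha_i\in(0,1)$. Being closed, it is convex.

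\step{4}{Each $C_i$ is defined by a set of rights at $a$.}
If $C_i=\R^S$, take $\mathcal R_i(a)=\emptyset$. Otherwise, write $w\in\R^S$ as $(t,y)$, with $t=w(a)$ and $y\in\R^{S\setminus\{a\}}$, and put $g(y)=\inf\{t:(t,y)\in C_i\}$. Since $0\in C_i$ and $C_i+K_a\subseteq C_i$, the closed set $C_i$ equals $\{(t,y):t\ge g(y)\}$, and
\begin{equation}\label{gg}
g(0)\le0,\qquad g(y+z)\le g(y)+\max_sz(s)\quad\text{for all }y,z.
\end{equation}
So $g<+\infty$ everywhere. If $g$ were $-\infty$ at one point, it would be so at all points, and $C_i$ would be $\R^S$. Thus $g$ is finite and convex.

Let $g$ be differentiable at $y$, with gradient $q$. By \eqref{gg}, $\langle q,z\rangle\le\max_sz(s)$ for all $z$, so $q$ is a lottery. By convexity, $c=\langle q,y\rangle-g(y)$ satisfies $c\ge-g(0)\ge0$. Let $\mathcal R_i(a)$ consist of all pairs $(q,c)$ obtained in this way. The points of differentiability are dense and the gradients are bounded, so $g$ is the supremum of the tangent functions $\langle q,\cdot\rangle-c$. Hence these rights define $C_i$.

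\step{5}{If one of the rights in $\mathcal R_i(a)$ is not pure, then $F_i$ is concave.}
Let $q$ be the gradient of $g$ at $y$, and suppose that $\lambda=q(b)\in(0,1)$ for some $b$. For real numbers $\xi,\xi'$, let $h(\xi,\xi')\in\R^{S\setminus\{a\}}$ equal $\xi$ at $b$ and $\xi'$ elsewhere. Fix $x,x'\in\R^\Omega$ and $\varepsilon>0$, and put $y^\omega=y+\varepsilon h(x(\omega),x'(\omega))$. In state $\omega$, give agent $i$ the utility function $(g(y^\omega),y^\omega)\in C_i$, and give the others the zero function. Consistency yields
\[
F_i\big((g(y^\omega))_\omega\big)\ge g\big(y+\varepsilon h(F_i(x),F_i(x'))\big).
\]
As $\varepsilon\to0$, the left side is $g(y)+\varepsilon F_i(\lambda x+(1-\lambda)x')+o(\varepsilon)$. The right side is $g(y)+\varepsilon[\lambda F_i(x)+(1-\lambda)F_i(x')]+o(\varepsilon)$. Therefore
\[
F_i(\lambda x+(1-\lambda)x')\ge\lambda F_i(x)+(1-\lambda)F_i(x')\qquad\text{for all }x,x'.
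\]
A continuous function with this property for one $\lambda\in(0,1)$ is concave.
\end{proof}

We can now answer the question raised in the introduction. The two-state criteria
\[
F^\theta(x,y)=(1-\theta)\,\frac{x+y}{2}+\theta\,(x\wedge y),\qquad\theta\in[0,1],
\]
run from the average, under which $B$ is consistent, to the minimum, under which $R$ is consistent.

\begin{Corollary}\label{bridge}
Fix any $\theta\in(0,1)$. For a solution $\varphi$ that satisfies \ax{Inclusive Unanimity} and \ax{Continuity}, the following are equivalent:
\begin{itemize}
\item[(i)] $\varphi$ satisfies both \ax{OEC} and \ax{MC};
\item[(ii)] $\varphi$ satisfies $F^\theta$-\ax{Consistency};
\item[(iii)] $\varphi$ satisfies \ax{SEC};
\item[(iv)] $\varphi$ is a rights solution.
\end{itemize}
\end{Corollary}

\begin{proof}
All the criteria involved are concave, so (iv) implies the other statements by Lemma~\ref{easy}. The ex ante profile under $F^\theta$ is a mixture of $(\bu+\bv)/2$ and $\bu\wedge\bv$, so (i) implies (ii). Since $F^\theta$ is nonlinear and $F^\theta(1,0)\in(0,1)$, Theorem~\ref{rights} shows that (ii) implies (iv). The same theorem, applied to one vector of distinct beliefs in $(0,1)^N$, shows that (iii) implies (iv).
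\end{proof}

\begin{Remark}
Neither condition can be dropped from Theorem~\ref{rights}. If $i$ and $j$ use the same expectation, then $\argmax(u_i+u_j)$ satisfies the three axioms and is not rectangular. If everyone uses the minimum over two states, then (H2) holds, and $R$ satisfies the axioms and is not rectangular.
\end{Remark}

\subsection{Axiomatic characterization of Nozick solutions}

Rights can conflict, so that every alternative is rejected. We now determine when this never happens.

Let $T\subseteq S$ be nonempty, and let $\pi_i$ be a partition of $T$ for each agent $i$. Its cells are the \emph{spheres} of $i$, and $\pi_i(a)$ denotes the one that contains $a$. The \emph{incidence graph} has as nodes the alternatives in $T$ and the pairs $(i,Z)$ with $Z\in\pi_i$. It joins $a$ to $(i,Z)$ when $a\in Z$. We call $\pi=(T,\pi_1,\dots,\pi_n)$ a \emph{constitution} if this graph is a tree. The graph has $n|T|$ edges, so a constitution satisfies
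\begin{equation}\label{count}
\sum_i|\pi_i|=(n-1)|T|+1,\qquad\text{that is,}\qquad\sum_i\sum_{Z\in\pi_i}(|Z|-1)=|T|-1.
\end{equation}
For $a\notin T$, put $\pi_i(a)=S$ for all $i$. The \emph{Nozick solution} of $\pi$ is
\[
\nu^\pi(\bu)=\{a\in S: u_i(a)\ge u_i(s)\text{ for all }i\in N\text{ and }s\in\pi_i(a)\}.
\]
An alternative in $T$ is thus selected when it is the owner's best in each sphere that contains it. An alternative outside $T$ is selected only when it is best for everyone. A dictatorship is the case where one agent has the sphere $S$. The case $T=\{a\}$ gives the status quo solution $\{a\}\cup M(\bu)$.

In this subsection, \ax{Consistency} stands for any one of the following: \ax{SEC}; the conjunction of \ax{OEC} and \ax{MC}; or $\bF$-\ax{Consistency} for a given $\bF$ that satisfies (H1) and (H2).

\begin{Theorem}\label{trees}
\leavevmode
\begin{itemize}
\item[(i)] A rights solution satisfies \ax{Nonemptiness} if and only if there is a constitution $\pi$ such that, for all $i$ and $a$, the lottery of every right in $\mathcal R_i(a)$ is supported in $\pi_i(a)$. It then contains $\nu^\pi$.
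\item[(ii)] Every solution that satisfies \ax{Nonemptiness}, \ax{Inclusive Unanimity}, \ax{Continuity} and \ax{Consistency} contains a Nozick solution. A solution is minimal for inclusion among those that satisfy these axioms if and only if it is a Nozick solution.
\end{itemize}
\end{Theorem}

\begin{proof}
Steps 1 to 4 prove (i), and Step 5 proves (ii).

\step{1}{The condition in (i) is sufficient.}
At any profile, the owner of a sphere $Z$ rejects at most $|Z|-1$ of its members. By \eqref{count}, $\nu^\pi(\bu)\cap T\ne\emptyset$. If all rights are supported as stated, nobody gains from exercising a right at an alternative in $\nu^\pi(\bu)$. So the rights solution contains $\nu^\pi$.

\medskip
Conversely, let $\varphi$ be a rights solution that satisfies \ax{Nonemptiness}. Form a directed graph on $S$, with an arc $a\to b$ of colour $i$ whenever $q(b)>0$ for some $(q,c)\in\mathcal R_i(a)$. There are no loops, and parallel arcs of different colours count as distinct. Directed cycles are understood to be simple.

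\step{2}{If one outgoing arc is picked at every alternative, then some directed cycle of picked arcs has a single colour.}
Suppose not. Let $S_i$ be the set of alternatives whose picked arc has colour $i$. For $a\in S_i$, let $(q_a,c_a)\in\mathcal R_i(a)$ be a right that gives rise to this arc. Consider the Markov chain that moves from $a\in S_i$ according to $q_a$ and stops outside $S_i$. Starting anywhere in $S_i$, the picked arcs lead out of $S_i$, since they form no cycle of colour $i$. The expected stopping time $\tau_i\in\R^S$ is therefore finite, and
\[
\tau_i(a)=1+\langle q_a,\tau_i\rangle\qquad(a\in S_i).
\]
Take $L>\max_ac_a$ and $u_i=-L\tau_i$. Then $\langle q_a,u_i\rangle-u_i(a)=L>c_a$ for all $a\in S_i$. The sets $S_i$ cover $S$, so $\varphi(\bu)=\emptyset$, a contradiction.

\step{3}{There is a strongly connected component $T$ that no arc leaves, and in which every directed cycle has a single colour.}
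Otherwise, choose a cycle with at least two colours in each component that no arc leaves, and pick its arcs. From every remaining alternative there is a path to the union of these cycles; pick the first arc of a shortest one. The only cycles of picked arcs are the chosen ones. This contradicts Step~2.

\step{4}{Let $\pi_i$ be the partition of $T$ into strongly connected components for the arcs of colour $i$. Then $\pi$ is a constitution as required in (i).}
Every arc that starts in $T$ lies on a directed cycle in $T$, and this cycle has a single colour. An arc of colour $i$ that starts at $a\in T$ therefore ends in $\pi_i(a)$. This proves the condition on supports, which is vacuous outside $T$. It also shows that the incidence graph is connected.

Suppose that the incidence graph has a cycle $a_1,(i_1,Z_1),a_2,\dots,a_r,(i_r,Z_r),a_1$, where $r\ge2$. For each $k<r$ there is a directed path of colour $i_k$ in $Z_k$ from $a_k$ to $a_{k+1}$. From their concatenation extract a simple path from $a_1$ to $a_r$, and stop it at its first vertex $b\ne a_1$ in $Z_r$. The first arc of this path has colour $i_k$ and lies in $Z_k$, for some $k<r$. Both $Z_k$ and $Z_r$ contain $a_1$, and $(i_k,Z_k)\ne(i_r,Z_r)$, so $i_k\ne i_r$. Now return from $b$ to $a_1$ by a simple path of colour $i_r$ in $Z_r$. The interior of the first path avoids $Z_r$, so we obtain a simple directed cycle with at least two colours. This contradicts Step~3.

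\step{5}{The minimal solutions are exactly the Nozick solutions.}
A Nozick solution is generated by pure rights, so it satisfies the four axioms by Lemma~\ref{easy} and Step~1. Any solution that satisfies the axioms is a rights solution, by Theorem~\ref{rights} or Corollary~\ref{bridge}, and so contains a Nozick solution by (i). It remains to show that if $\nu^\pi$ contains $\nu^{\pi'}$, then $\pi=\pi'$.

Suppose that $b\in\pi_i(a)\setminus\pi_i'(a)$. At the profile with $u_i=1_b$ and all other rows zero, $\nu^{\pi'}$ selects $a$ and $\nu^\pi$ does not. Hence $\pi_i(a)\subseteq\pi_i'(a)$ for all $i$ and $a$. For $a\in T'$ we have $\pi_1'(a)\cap\pi_2'(a)=\{a\}\ne S$, because a tree has no cycle of length four. So $a\in T$. Thus $T'\subseteq T$, and $T'$ contains every sphere of $\pi$ that it meets. The incidence graph of $\pi$ is connected, so $T'=T$. Each $\pi_i$ then refines $\pi_i'$, and \eqref{count} forces equality.
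\end{proof}

The tree structure limits how widely power can be shared, and it shows what sharing costs in decisiveness.

\begin{Corollary}\label{power}
Let $\varphi$ satisfy \ax{Nonemptiness}, \ax{Inclusive Unanimity}, \ax{Continuity} and \ax{Consistency}.
\begin{itemize}
\item[(i)] If $\varphi$ satisfies \ax{Anonymity}, then some alternative is selected at every profile.
\item[(ii)] If $\varphi$ satisfies \ax{Faithfulness}, then there is an agent $i$ with $\varphi(\bu)=\argmax u_i$ for all $\bu$.
\item[(iii)] Suppose that each alternative is the only one selected at some profile, and that $\varphi$ depends on $k$ agents. Then $k\le|S|-1$, and $\varphi$ selects at least $\lceil(k+1)/2\rceil$ alternatives at some profile without individual ties. Both bounds are attained by a solution with $k+1$ alternatives.
\end{itemize}
\end{Corollary}

\begin{proof}
The solution $\varphi$ is a rights solution. Let $\pi$ be given by Theorem~\ref{trees}(i).

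(i) Let $a\in T$. By \ax{Anonymity}, all agents have the same acceptance set $C$ at $a$. Whether $w\in C$ depends only on the restriction of $w$ to $\pi_1(a)$, and also only on its restriction to $\pi_2(a)$. These spheres meet in $\{a\}$, so it depends only on $w(a)$. Since $C$ contains the constant functions, $C=\R^S$.

(ii) Let $a\in T$ and $b\ne a$. As $a\notin\varphi(1_b,\dots,1_b)$, some sphere contains both $a$ and $b$. So $T=S$, and any two alternatives share a sphere. Let $Z$ be a sphere with two distinct members $a$ and $b$, and let $i$ be its owner. An alternative outside $Z$ would give a path from $a$ to $b$ in the incidence graph that avoids $(i,Z)$, which is impossible in a tree. Thus $Z=S$, and all other spheres are singletons. Only $i$ holds rights, so $\varphi(\bu)=\varphi(u_i,\dots,u_i)=\argmax u_i$.

(iii) Since $\varphi(\bu)$ always meets $T$, we have $T=S$. Each of the $k$ agents owns a sphere with at least two members, so $k\le|S|-1$ by \eqref{count}. Root the incidence tree at an alternative. Mark the root, and mark one child of each sphere with at least two members. This marks at least $k+1$ alternatives, all at even depth. If two of them share a sphere, their depths differ by $2$. Sorting them by depth modulo $4$, we find $\lceil(k+1)/2\rceil$ alternatives no two of which share a sphere. All of these are selected whenever every agent ranks them above the other alternatives.

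For sharpness, let $S=\{s_0,\dots,s_k\}$. Give agent $i\le k$ the sphere $\{s_{i-1},s_i\}$, and let all other spheres be singletons. Without ties, the Nozick solution never selects two consecutive alternatives. It selects only $s_j$ when $u_i(s_l)=-|l-j|$ for all $i$ and $l$.
\end{proof}

\begin{Remark}
These results use the unboundedness of utilities. Suppose instead that utilities lie in $[0,1]$, and that $m=|S|>n$. Give every agent, at every $a$, the right to the uniform lottery on $S\setminus\{a\}$ at cost $c=(m-2)/(m-1)$. An agent's gains before costs at two distinct alternatives sum to at most $2c$, so she rejects at most one alternative. The solution is therefore anonymous and never empty. Yet each $a$ is rejected when some $u_i$ equals $1-1_a$.
\end{Remark}

\subsection{Criteria that permit interpersonal trade-offs}

We now let all agents use the same criterion, and we drop (H1) and (H2). This covers, for instance, the median and the other quantiles.

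\begin{Theorem}\label{three}
For a criterion $F$, the following are equivalent:
\begin{itemize}
\item[(i)] $F$ is an expectation, or the minimum or the maximum over a nonempty event;
\item[(ii)] some solution that satisfies \ax{Inclusive Unanimity}, \ax{Continuity} and $F$-\ax{Consistency} is not rectangular;
\item[(iii)] some solution that satisfies these three axioms, \ax{Nonemptiness} and \ax{Neutrality} depends on at least two agents.
\end{itemize}
\end{Theorem}

\begin{proof}
Under (i), take respectively $B$, $R$, or the maximax solution $\argmax_s\max_iu_i(s)$. Each satisfies the five axioms and depends on every agent. Each is also anonymous and faithful. If it were rectangular, then $a\in\varphi(\bu)$ would imply $a\in\varphi(u_i,\dots,u_i)$ for all $i$, and hence $a\in M(\bu)$. This fails when $M(\bu)$ is empty. So (ii) and (iii) hold.

Now suppose that (i) fails, and let $\varphi$ satisfy the three axioms in (ii).

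\step{1}{The solution $\varphi$ is rectangular. Moreover, either it is a rights solution, or all its acceptance sets are stable under $\wedge$ and $\vee$.}
If $0<F(1_E)<1$ for some $E$, then Theorem~\ref{rights} applies. Otherwise $F(1_A)\in\{0,1\}$ for every event $A$. Call $A$ \emph{winning} if $F(1_A)=1$. We then have the familiar representation
\begin{equation}\label{lattice}
F(x)=\max_{A\text{ winning}}\ \min_{\omega\in A}x(\omega).
\end{equation}
Indeed, let $t$ be the right side, attained at $A$. From $x\ge\min x+(t-\min x)1_A$ we get $F(x)\ge t$. The event $\{x>t\}$ is not winning, so from $x\le t+(\max x-t)1_{\{x>t\}}$ we get $F(x)\le t$.

Since $F$ is not a maximum, some minimal winning event $A$ has at least two states. Since $F$ is not a minimum, there is another minimal winning event $A'$. Choose $\omega_0\in A\setminus A'$. Then $\Omega\setminus\{\omega_0\}$ is winning, while $\{\omega_0\}$ and $A\setminus\{\omega_0\}$ are not. Let $G(x,y,z)$ be the value of $F$ at the vector that equals $x$ at $\omega_0$, $y$ on $A\setminus\{\omega_0\}$, and $z$ outside $A$. For $x,y,z\in[-L,L]$, formula \eqref{lattice} gives
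\[
G(x,y,y)=y,\qquad G(x,y,-L)=x\wedge y,\qquad G(x,L,z)=x\vee z.
\]
The set $\UU_a$ is stable under $G$, applied entrywise, and it contains all profiles with constant rows. It is therefore stable under $\wedge$ and $\vee$.

Let $\bu^1,\dots,\bu^n\in\UU_a$ have entries in $[-L,L]$. Let $\bz^i$ have row $i$ equal to $-L$ and all other rows equal to $L$. Then $G(\bu^i,L,\bz^i)\in\UU_a$ has row $i$ equal to $u^i_i$ and all other rows equal to $L$. The minimum of these $n$ profiles is $(u^1_1,\dots,u^n_n)$, which thus lies in $\UU_a$. So $\UU_a$ is a product, and (ii) fails.

\step{2}{If $C_i(a)\ne\R^S$, then for some $b\ne a$ there is a function outside $C_i(a)$ that is constant on $S\setminus\{b\}$.}
For a rights solution, take $(q,c)\in\mathcal R_i(a)$ and $b$ with $q(b)>0$. Then $L1_b\notin C_i(a)$ for large $L$.

In the other case, take $w\notin C_i(a)$. For $b\ne a$, let $w^b$ equal $w(b)$ at $b$ and $w(a)$ elsewhere. Let $z^b\in K_a\subseteq C_i(a)$ equal $\max w$ on $\{a,b\}$ and $\min w$ elsewhere. Then $w=\bigvee_{b\ne a}(w^b\wedge z^b)$, so some $w^b$ lies outside $C_i(a)$.

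\step{3}{Statement (iii) fails.}
Suppose that $\varphi$ is neutral and depends on $i$. Then some $C_i(a)$ differs from $\R^S$. By Step~2 and \ax{Neutrality}, for any given $b$, agent $i$ has a utility function with which she rejects every alternative other than $b$. If two agents can do this, they can do it for two different alternatives $b$, and then nothing is selected.
\end{proof}

\subsection{Independence of the axioms}

We show that each of the four axioms in Theorem~\ref{trees}(ii), with \ax{SEC} as the consistency axiom, is needed. Besides $M$, $B$ and $R$, we use a constant solution $\{a\}$ and the following one. Fix a linear order on $S$, let $d(w)$ be the first maximizer of $w$, and put
\[
D(\bu)=M(\bu)\cup\{d(u_1)\}.
\]
If $d(w)=a$ and $w'\in K_a$, then $a$ is the first maximizer of every strict mixture of $w$ and $w'$. Since $K_a$ is convex, it follows that $D$ satisfies \ax{SEC}. If $a$ is not first in the order and $b\neq a$, then $D$ selects $a$ at $(\varepsilon1_a,1_b,\dots,1_b)$ for $\varepsilon>0$, but not for $\varepsilon=0$. So $D$ violates \ax{Continuity}. Taking the minimum with the profile $(0,1,\dots,1)$ shows that it also violates \ax{MC}.

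In the table, NE, IU and C denote \ax{Nonemptiness}, \ax{Inclusive Unanimity} and \ax{Continuity}.

\begin{center}
\begin{tabular}{l|c|c|c|c|c|c|}
 & NE & IU & C & SEC & OEC & MC\\ \hline
$M$ & no & yes & yes & yes & yes & yes\\
$\{a\}$ & yes & no & yes & yes & yes & yes\\
$D$ & yes & yes & no & yes & yes & no\\
$B$ & yes & yes & yes & no & yes & no\\
$R$ & yes & yes & yes & no & no & yes\\ \hline
\end{tabular}
\end{center}

None of these five solutions contains a Nozick solution. The constant solution does not even contain $M$. The other four are faithful, so by Corollary~\ref{power}(ii) a Nozick solution contained in one of them would be a dictatorship, and none of them contains a dictatorship. The last two rows also show that neither \ax{OEC} nor \ax{MC} suffices alone.

\section{Conclusion}\label{concl}

Among continuous solutions that select every unanimously best alternative, and with unrestricted real utilities, the three consistency axioms of \citet{gp} are linked: the subjective axiom is the conjunction of the other two. It characterizes individual rights, and so does consistency under any single criterion strictly between the average and the minimum on the segment that joins them. Requiring that something always be selected, and that as little as possible be selected, leads to trees of private spheres.

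We have not classified the consistent solutions for bounded utilities, or for criteria that are not affinely equivariant. Another open case is that of solutions which select lotteries. When $S$ is a set of action profiles, mixed Nash equilibrium is such a solution. It is never empty and satisfies \ax{Subjective Expected Consistency}, although the players' spheres form cycles.

\end{document}
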